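# A short proof of the regret expansion for weighted nearest neighbour classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samworth (2012) showed that the regret of a weighted nearest neighbour classifier is asymptotically the sum of a variance term and a squared bias term. We give a short proof of this expansion. After conditioning on the distances to the test point, the weighted vote near the decision boundary is approximated by the regression function, plus a deterministic bias, plus a sum of fair coin tosses. A fourth moment bound and dominated convergence then yield the result, with no normal approximation. The proof uses only two of the five original conditions on the weights, both in weakened form. We also show that the error cannot always be written in relative form when the bias constant is zero.

*Key words and phrases.* Classification, excess risk, order statistics, weighted nearest neighbours.

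## 1. Introduction

A weighted nearest neighbour classifier labels a point of $\mathbb R^d$ by a vote in which the $i$th closest of $n$ training observations carries weight $w_{ni}$. Many choices of weights give the same rate of convergence, so choosing among them requires the leading constant in the excess risk, or regret. Theorem 1 of Samworth (2012) supplies it. Over a compact region, and uniformly over a large class of weights, the regret is to leading order

$$
B_1\sum_{i=1}^n w_{ni}^2+B_2\Bigl(\sum_{i=1}^n\frac{\alpha_iw_{ni}}{n^{2/d}}\Bigr)^2,
\qquad \alpha_i=i^{1+2/d}-(i-1)^{1+2/d},
$$

where $B_1$ and $B_2$ are integrals over the Bayes decision boundary. The optimal weights of that paper come from minimising this expression.

The original proof computes the bias of the vote from the densities of the individual neighbours, using summation by parts and Bernstein's inequality. It confines the regret to a shrinking tube around the boundary, using Hoeffding's inequality and Weyl's tube formula, and applies a nonuniform Berry–Esseen theorem inside the tube. Four remainder terms are bounded in a supplement.

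Our main aim is to give a proof that needs none of these tools. It rests on two observations. First, given only the *distances* from the test point, the ordered labels are independent, and their means are averages of the regression function over spheres. The linear Taylor term cancels in such an average, so the bias can be handled one neighbour at a time by the triangle inequality. Second, an error $\xi$ in the vote reverses the decision at margins between $0$ and $-\xi$, and a wrong decision at margin $u$ costs $2|u|$. The total cost is $\int_0^{|\xi|}2u\,du=\xi^2$. Only the second moment of the error matters, so we never need to identify its distribution.

The argument also gives more. It covers all nonnegative weights satisfying a mild strengthening of the consistency conditions of Stone (1977), including some for which the vote is not asymptotically normal. Section 2 states the result and compares it with the original formulation, which needs amending when $B_2=0$ and for norms without coordinate symmetry. All proofs are in the Appendix.

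For unweighted votes, the expansion goes back to Hall, Park and Samworth (2008). Cannings, Berrett and Samworth (2020) extended the unweighted result to unbounded regions, uniformly over classes of distributions, and we do not pursue those extensions. They condition on the feature vectors, which takes account of the fact that the ordered labels are only conditionally independent. Duan, Qiao and Cheng (2018) and Xing, Song and Cheng (2019) adapted Samworth's argument to distributed and interpolating classifiers. All of these proofs use a normal approximation.

Several of our ingredients are borrowed. The conditional independence is that of induced order statistics [Bhattacharya (1974)]. Reduction to distances and uniform order statistics is used for nearest neighbour regression at a fixed point by Biau and Devroye (2015), and Chaudhuri and Dasgupta (2014) measure smoothness against the probability content of balls. Coupling labels through common uniform variables is a classical device [Devroye, Györfi and Lugosi (1996), Chapter 5]. Audibert and Tsybakov (2007) bound the regret by integrating pointwise deviation bounds over the margin. Finally, Qiao (2020) interprets the excess risk of kernel level set estimators as a mean squared error on the boundary. Our contribution is to combine these ideas so that a soft limiting argument gives the exact constants.

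## 2. Main results

Let $(X,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a random element of $\mathbb R^d\times\{1,2\}$. Write $\pi=\mathbb P(Y=1)\in(0,1)$, $P_r$ for the law of $X$ given $Y=r$, $\bar P$ for the law of $X$, and $\eta(x)=\mathbb P(Y=1\mid X=x)$. Fix any norm $\|\cdot\|$ on $\mathbb R^d$. Its closed balls are denoted by $B_r(x)$, and the volume of its unit ball by $a_d$. We use $|\cdot|$ for the Euclidean norm, $\dot\eta$ for the gradient of $\eta$, and subscripts $j,k$ on $\eta$ and $\bar f$ (defined below) for partial derivatives.

Given $x$, list the training pairs as $(X_{(i)},Y_{(i)})$ in increasing order of $\|X_i-x\|$. We break ties by index; a remark in the Appendix covers any other rule that ignores the labels. For deterministic nonnegative weights $\mathbf w_n=(w_{ni})_{i=1}^n$ summing to one, put

$$
S_n(x)=\sum_{i=1}^n w_{ni}\mathbf 1_{\{Y_{(i)}=1\}}.
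$$

The classifier $\hat C_n^{\rm wnn}$ chooses class 1 exactly when $S_n(x)\ge1/2$, and $C^{\rm Bayes}$ does so exactly when $\eta(x)\ge 1/2$. The regret over a set $\mathcal R$ is

$$
\mathcal E_n=\mathbb P\{\hat C_n^{\rm wnn}(X)\ne Y,\ X\in\mathcal R\}-\mathbb P\{C^{\rm Bayes}(X)\ne Y,\ X\in\mathcal R\}.
$$

Let $\mathcal S=\{x\in\mathcal R:\eta(x)=1/2\}$. Our assumptions are those of Samworth (2012), less a moment condition on $\bar P$ that we do not need.

**(A.1)** $\mathcal R$ is a compact $d$-dimensional submanifold of $\mathbb R^d$, with boundary $\partial\mathcal R$.

**(A.2)** $\mathcal S\neq\emptyset$, and there are open sets $U_0\supseteq\mathcal S$ and $U\supseteq\mathcal R$ such that $P_1,P_2$ have $C^2$ Lebesgue densities $f_1,f_2$ on $U_0$, and $\eta$ is continuous at each point of $U\setminus U_0$.

**(A.3)** For some $c_0,r_0>0$, we have $\bar P(B_r(x))\ge c_0r^d$ whenever $x\in\mathcal R$ and $0<r\le r_0$.

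**(A.4)** $\dot\eta$ has no zero on $\mathcal S$, and the derivative of $\eta|_{\partial\mathcal R}$ has no zero on $\mathcal S\cap\partial\mathcal R$.

Here $\bar f=\pi f_1+(1-\pi)f_2$, and we take $\eta=\pi f_1/\bar f$ on the open set $U_1=\{x\in U_0:\bar f(x)>0\}$. By (A.3), this set contains $\mathcal R\cap U_0$. By (A.4) and the implicit function theorem, $\mathcal S$ is a $(d-1)$-dimensional manifold whose boundary $\mathcal S\cap\partial\mathcal R$ has dimension $d-2$, and is empty if $d=1$.

With $c_{jk}=\int_{\|v\|\le1}v_jv_k\,dv$, define

$$
a(x)=\frac{\sum_{j,k=1}^d c_{jk}\{\eta_j(x)\bar f_k(x)+\frac12\eta_{jk}(x)\bar f(x)\}}{\{a_d\bar f(x)\}^{1+2/d}}
$$

and

$$
B_1=\int_{\mathcal S}\frac{\bar f}{4|\dot\eta|}\,d\mathrm{Vol}^{d-1}>0,
\qquad
B_2=\int_{\mathcal S}\frac{\bar f a^2}{|\dot\eta|}\,d\mathrm{Vol}^{d-1},
$$

where $\mathrm{Vol}^{d-1}$ is surface measure (counting measure if $d=1$). Samworth's formula for $a$ contains only the terms with $j=k$. The others vanish for every $\ell_p$ norm, and for any norm unaffected by changing the sign of a coordinate, but in general they must be kept.

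Write

$$
s_n^2=\sum_{i=1}^nw_{ni}^2,\qquad \tau_{ni}=\frac{\alpha_i}{n^{2/d}},\qquad t_n=\sum_{i=1}^nw_{ni}\tau_{ni}.
$$

Samworth's class $W_{n,\beta}$ consists of the weight vectors for which, with $k_n=\lfloor n^{1-\beta}\rfloor$,

$$
s_n^2\le n^{-\beta},\quad t_n^2\le n^{-\beta},\quad
\sum_{i>k_n}w_{ni}\le\frac{t_n}{\log n},\quad
\sum_{i>k_n}w_{ni}^2\le\frac{s_n^2}{\log n},\quad
\sum_{i=1}^nw_{ni}^3\le\frac{s_n^3}{\log n}.
$$

We need only the following consequence of the first and third inequalities.

**(W)** $s_n\to0$, and $\sum_{i>k_n}w_{ni}=o(s_n+t_n)$ for some positive integers $k_n=o(n)$.

**Theorem 1.** *Assume (A.1)–(A.4). For every sequence of weight vectors satisfying (W),*

$$
\mathcal E_n=B_1s_n^2+B_2t_n^2+o(s_n^2+t_n^2)\tag{1}
$$

*as $n\to\infty$. For each $\beta\in(0,1/2)$, this holds uniformly over $\mathbf w_n\in W_{n,\beta}$. In particular, if $B_2>0$, then uniformly over $W_{n,\beta}$,*

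$$
\mathcal E_n=(B_1s_n^2+B_2t_n^2)\{1+o(1)\}.\tag{2}
$$

Condition (W) allows the $k$-nearest neighbour classifier whenever $k\to\infty$ and $k/n\to0$. It also allows weight $k^{-1/2}$ on the nearest neighbour, with the rest shared equally among the next $k$. In that case a single label contributes asymptotically half of the variance, and the vote is not asymptotically normal.

Samworth states his theorem in the form (2) without excluding $B_2=0$. His proof, however, concludes with (1), and his optimality theorem assumes $B_2>0$. When $B_2=0$, (1) still gives (2) for weights with $t_n=O(s_n)$. Some such restriction is unavoidable, because a higher-order bias may dominate the variance.

**Proposition 2.** *There are a distribution and a set $\mathcal R$ satisfying (A.1)–(A.4), with $X$ bounded and $B_2=0$, and weights belonging to $W_{n,1/10}$ for all large $n$, such that $\mathcal E_n/s_n^2\to\infty$.*

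## Appendix

**Proof of Theorem 1.** Take a sequence of weights satisfying (W), and put $\Delta=\eta-1/2$ and $q_n(x)=\mathbb P\{\hat C_n^{\rm wnn}(x)\ne C^{\rm Bayes}(x)\}$. The error probabilities of the two possible decisions at $x$ differ by $2|\Delta(x)|$, so

$$
\mathcal E_n=\int_{\mathcal R}2|\Delta|\,q_n\,d\bar P.\tag{3}
$$

We evaluate this integral by dominated convergence. Step 1 represents the vote in terms of uniform variables, Step 2 provides the dominating function, Step 3 approximates the vote near $\mathcal S$, and Step 4 passes to the limit.

Throughout, $C$ denotes a constant that may change from line to line but does not depend on $n,i,x$ or $p$. Let $\varepsilon_n=(s_n^2+t_n^2)^{1/2}$. The sequence $\alpha_i$ is increasing, $\alpha_i/i^{2/d}\to1+2/d$, and

$$
(i/n)^{2/d}\le\tau_{ni}\le3(i/n)^{2/d}.
$$

Thus $s_n+t_n\le4$ and $t_n\le3(k_n/n)^{2/d}+3\sum_{i>k_n}w_{ni}$, so (W) gives $\varepsilon_n\to0$.

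The function $\eta$ is continuous at each point of the compact set $\mathcal R$. Hence $|\Delta|$ is bounded away from zero on the part of $\mathcal R$ outside any neighbourhood of $\mathcal S$. Fix $c>0$ so that the compact set $K=\{x\in\mathcal R:|\Delta(x)|\le c\}$ lies in $U_1$.

*Step 1: Reduction to uniform variables.* For $x\in\mathcal R$, let $F_x(r)=\bar P(B_r(x))$, let $Q_x(p)=\inf\{r:F_x(r)\ge p\}$, and set

$$
m_x(r)=\mathbb P(Y=1\mid\|X-x\|=r),\qquad g_x(p)=m_x(Q_x(p)).
$$

Let $T_{(1)}\le\cdots\le T_{(n)}$ be the order statistics of $n$ independent uniform variables on $(0,1)$, and let $V_1,\ldots,V_n$ be further independent uniform variables.

The ranking of the sample is determined by the distances $\|X_i-x\|$. Given these distances, the events $\{Y_{(i)}=1\}$ are therefore independent, with probabilities $m_x(\|X_{(i)}-x\|)$. The ordered distances have the joint law of $(Q_x(T_{(i)}))_{i=1}^n$. Since (3) involves only the law of $S_n(x)$ for each separate $x$, we may take

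$$
S_n(x)=\sum_{i=1}^nw_{ni}\mathbf 1_{\{V_i\le g_x(T_{(i)})\}}=\eta(x)+M_n(x)+N_n(x),\tag{4}
$$

where

$$
M_n(x)=\sum_{i=1}^nw_{ni}\{g_x(T_{(i)})-\eta(x)\},\qquad
N_n(x)=\sum_{i=1}^nw_{ni}\bigl[\mathbf 1_{\{V_i\le g_x(T_{(i)})\}}-g_x(T_{(i)})\bigr].
$$

We need two properties of $g_x$:

$$
\frac{g_x(p)-\eta(x)}{p^{2/d}}\to(1+2/d)\,a(x)\quad\text{as }p\downarrow0,\text{ uniformly for }x\in K;\tag{5}
$$

$$
|g_x(p)-\eta(x)|\le Cp^{2/d}+\tfrac12|\Delta(x)|\mathbf 1_{\{x\notin K\}}\quad\text{for }x\in\mathcal R,\ p\in(0,1).\tag{6}
$$

Let $\Theta=v/\|v\|$, with $v$ uniformly distributed on $B_1(0)$. Integration in polar coordinates reads

$$
\int_{\mathbb R^d}\psi(v)\,dv=d\,a_d\int_0^\infty r^{d-1}\,\mathbb E\psi(r\Theta)\,dr.
$$

In particular, $\mathbb E(\Theta_j\Theta_k)=(1+2/d)c_{jk}/a_d$, while $\mathbb E\Theta=0$ by symmetry. For $x\in K$ and small $r$, the same formula gives the version

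$$
m_x(r)-\eta(x)=\frac{\mathbb E[\{\eta(x+r\Theta)-\eta(x)\}\bar f(x+r\Theta)]}{\mathbb E\bar f(x+r\Theta)}.
$$

Uniformly for $x\in K$, the quantity in square brackets is

$$
r\bar f(x)\dot\eta(x)^T\Theta+r^2\sum_{j,k}\{\eta_j(x)\bar f_k(x)+\tfrac12\eta_{jk}(x)\bar f(x)\}\Theta_j\Theta_k+o(r^2),
$$

and its first term has mean zero. Since $F_x(r)=a_d\bar f(x)r^d\{1+o(1)\}$, we obtain

$$
m_x(r)-\eta(x)=\{(1+2/d)a(x)+o(1)\}F_x(r)^{2/d}
$$

as $r\downarrow0$, uniformly on $K$. By (A.3), $Q_x(p)\to0$ as $p\downarrow0$, uniformly on $\mathcal R$. For $x\in K$ and small $p$, we also have $F_x(Q_x(p))=p$, because $\bar P$ has a density near $K$. This proves (5).

Next choose $r_1>0$ such that $|\eta(z)-\eta(x)|\le c/2$ whenever $x\in\mathcal R$ and $\|z-x\|\le r_1$. As $m_x$ is a conditional mean of $\eta(X)$, we may take $|m_x(r)-\eta(x)|\le c/2\le|\Delta(x)|/2$ for $x\in\mathcal R\setminus K$ and $r\le r_1$. Together with (5), this gives (6) for $p$ below some fixed $p_0>0$. For larger $p$, it suffices to take $C\ge p_0^{-2/d}$.

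*Step 2: Domination.* We show that

$$
q_n(x)\le C\varepsilon_n^4/\Delta(x)^4\qquad\text{for all }x\in\mathcal R\setminus\mathcal S.\tag{7}
$$

The variable $T_{(i)}$ has the $\mathrm{Beta}(i,n+1-i)$ distribution, so $\mathbb ET_{(i)}^8=\prod_{j=0}^7\frac{i+j}{n+1+j}\le8!\,(i/n)^8$. By Jensen's inequality,

$$
\|T_{(i)}^{2/d}\|_{L^4}\le C\tau_{ni}.\tag{8}
$$

Given the $T_{(i)}$, the summands of $N_n(x)$ are independent and centred, and the $i$th has absolute value at most $w_{ni}$. Expanding the fourth power gives $\mathbb EN_n(x)^4\le3s_n^4$.

The two classifiers can disagree at $x$ only if $|S_n(x)-\eta(x)|\ge|\Delta(x)|$. By (4) and (6), this forces

$$
|N_n(x)|+C\sum_{i=1}^nw_{ni}T_{(i)}^{2/d}\ge\tfrac12|\Delta(x)|.
$$

The left-hand side has $L^4$ norm at most $C(s_n+t_n)$, so Markov's inequality yields (7).

*Step 3: The vote near $\mathcal S$.* Define

$$
Z_n=\sum_{i=1}^nw_{ni}\bigl(\mathbf 1_{\{V_i\le1/2\}}-\tfrac12\bigr),
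$$

so that $\mathbb EZ_n=0$, $\mathbb EZ_n^2=s_n^2/4$ and $\mathbb EZ_n^4\le3s_n^4$. We show that if $x_n\in\mathcal R$ and $x_n\to x_0\in\mathcal S$, then

$$
\mathbb E|S_n(x_n)-\eta(x_n)-a(x_0)t_n-Z_n|=o(\varepsilon_n).\tag{9}
$$

We may suppose that $x_n\in K$. Conditioning on the $T_{(i)}$, and then using (6), (8) and (W), we find

$$
\begin{aligned}
\mathbb E\{N_n(x_n)-Z_n\}^2&\le\sum_{i=1}^nw_{ni}^2\,\mathbb E|g_{x_n}(T_{(i)})-\tfrac12|\\
&\le s_n^2\{|\Delta(x_n)|+C(k_n/n)^{2/d}\}+\Bigl(\sum_{i>k_n}w_{ni}\Bigr)^2=o(\varepsilon_n^2).
\end{aligned}
$$

To deal with $M_n(x_n)$, put

$$
A_{ni}=\frac{g_{x_n}(T_{(i)})-\eta(x_n)}{\tau_{ni}}-a(x_0).
$$

These variables are bounded in $L^4$, by (6) and (8). Consider any indices $i=i_n$ with $i\to\infty$ and $i/n\to0$. The ratio $nT_{(i)}/i$ has mean $n/(n+1)$ and variance at most $1/i$, so it tends to 1 in probability. Hence $T_{(i)}\to0$ and $(1+2/d)T_{(i)}^{2/d}/\tau_{ni}\to1$ in probability. By (5) and the continuity of $a$, it follows that $A_{ni}\to0$ in probability, and so in $L^1$. Applying this to maximising indices shows that

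$$
e_n:=\max_{1/s_n<i\le k_n}\mathbb E|A_{ni}|\to0,
$$

where an empty maximum is zero. Now

$$
\mathbb E|M_n(x_n)-a(x_0)t_n|\le\sum_{i=1}^nw_{ni}\tau_{ni}\mathbb E|A_{ni}|
\le C\sum_{i\le1/s_n}w_{ni}\tau_{ni}+e_nt_n+C\sum_{i>k_n}w_{ni}.
$$

The last two terms are $o(\varepsilon_n)$. Since $\tau_{ni}$ increases with $i$, its weighted average over an initial segment is at most its overall weighted average $t_n$. With the Cauchy–Schwarz inequality, this gives

$$
\sum_{i\le1/s_n}w_{ni}\tau_{ni}\le t_n\sum_{i\le1/s_n}w_{ni}\le t_ns_n^{1/2}=o(\varepsilon_n),
$$

and (9) follows.

*Step 4: Passage to the limit.* Every subsequence has a further subsequence along which $s_n/\varepsilon_n\to s_*$, $t_n/\varepsilon_n\to t_*$, and $Z_n/\varepsilon_n$ converges in distribution to some $Z$. The fourth moment bound ensures that $\mathbb EZ=0$ and $\mathbb EZ^2=s_*^2/4$. To prove (1), it suffices to show that along such a subsequence,

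$$
\mathcal E_n/\varepsilon_n^2\to B_1s_*^2+B_2t_*^2.\tag{10}
$$

We use $\Delta$ as a coordinate. At each point of $\mathcal S$ some partial derivative of $\eta$ is nonzero, say $\eta_d$. Replacing the last coordinate of $x$ by $\Delta(x)$ then maps an open neighbourhood $O\subseteq U_1$ of that point diffeomorphically onto a bounded box $J\times(-\delta,\delta)$. Write $x=\phi(y,z)$ for the inverse map. Then $dx=dy\,dz/|\eta_d|$, and on the graph $\{z=0\}$ we have $d\mathrm{Vol}^{d-1}=|\dot\eta|\,dy/|\eta_d|$. When $d=1$, the variable $y$ is absent.

Cover $\mathcal S$ by finitely many such sets $O$. Choose nonnegative continuous functions $\chi$, one compactly supported in each, whose sum is at most 1 everywhere and equals 1 near $\mathcal S$. By (7), the part of (3) weighted by $1-\sum\chi$ is $O(\varepsilon_n^4)$. For a single $\chi$, put $h=\chi\bar f/|\eta_d|$ and substitute $z=\varepsilon_nu$ to get

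$$
\frac1{\varepsilon_n^2}\int_{\mathcal R}2|\Delta|q_n\chi\,d\bar P
=\int_J\int_{|u|<\delta/\varepsilon_n}2|u|\,(\mathbf 1_{\mathcal R}hq_n)\bigl(\phi(y,\varepsilon_nu)\bigr)\,du\,dy.\tag{11}
$$

By (7), the integrand is at most the integrable function $C\min(|u|,|u|^{-3})$.

Fix $y$ and let $x_0=\phi(y,0)$. The values of $y$ with $x_0\in\partial\mathcal R$ form a null set, by (A.4). If $x_0\notin\mathcal R$, then for each $u$ the integrand is eventually zero. In the remaining case, $x_0$ lies in $\mathcal S$ and in the interior of $\mathcal R$. For each fixed $u$, (9) then applies to $x_n=\phi(y,\varepsilon_nu)$ and gives

$$
\frac{S_n(x_n)-1/2}{\varepsilon_n}\to u+\xi\quad\text{in distribution},\qquad\text{where }\xi=Z+a(x_0)t_*.
$$

Apart from countably many values of $u$, therefore, $q_n(x_n)$ tends to $\mathbb P(\xi<-u)$ if $u>0$, and to $\mathbb P(\xi>-u)$ if $u<0$. The law of $\xi$ does not depend on $u$. By dominated convergence, the inner integral in (11) tends to

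$$
h(x_0)\int_0^\infty2u\,\mathbb P(|\xi|>u)\,du=h(x_0)\,\mathbb E\xi^2=h(x_0)\bigl\{s_*^2/4+a(x_0)^2t_*^2\bigr\}.
$$

Dominated convergence in $y$ now shows that (11) tends to

$$
\int_{\mathcal S}\frac{\chi\bar f}{|\dot\eta|}\bigl(s_*^2/4+a^2t_*^2\bigr)\,d\mathrm{Vol}^{d-1}.
$$

Summing over $\chi$ proves (10), and hence (1).

If (1) were not uniform over $W_{n,\beta}$, it would fail for some sequence $\mathbf w_n\in W_{n,\beta}$. This is impossible, since every such sequence satisfies (W). Finally, when $B_2>0$, (2) follows from $B_1s_n^2+B_2t_n^2\ge\min(B_1,B_2)\,\varepsilon_n^2$. $\square$

**Remark (other ways of breaking ties).** Decrease $r_1$ so that $B_{r_1}(x)\subseteq U_1$ for all $x\in K$, and let $L_n(x)=\sum_iw_{ni}\mathbf 1_{\{\|X_{(i)}-x\|>r_1\}}$. Uniformly on $\mathcal R$,

$$
\|L_n(x)\|_{L^4}\le\sum_{i>k_n}w_{ni}+\mathbb P(\|X_{(k_n)}-x\|>r_1)^{1/4}=o(\varepsilon_n),
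$$

because the binomial probability is exponentially small by (A.3), whereas $\varepsilon_n\ge n^{-1/2}$. Consider any tie-breaking rule that ignores the labels. For $x\in K$, there are almost surely no ties within distance $r_1$. The vote therefore changes by at most $L_n(x)$, which affects neither (7) nor the limit in Step 4. For $x\in\mathcal R\setminus K$, the mean of the vote given the features and the ranking is within $|\Delta(x)|/2+L_n(x)$ of $\eta(x)$, so (7) follows as in Step 2. Theorem 1 thus holds for this rule too.

**Proof of Proposition 2.** Let $d=1$, let $X$ be uniform on $[-1/2,1/2]$, and let $\eta(x)=1/2+x/2+x^4$ on this interval. Take $\mathcal R=[-1/4,1/4]$. Then (A.1)–(A.4) hold with $\mathcal S=\{0\}$, and $a(0)=0$, so $B_2=0$. Give weight $1/k$ to each of the nearest $k=\lfloor n^{9/10}\rfloor$ neighbours. Then $s_n^2=1/k$ and $t_n=(k/n)^2$, and the weights belong to $W_{n,1/10}$ for large $n$.

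For $x\in\mathcal R$ and $p\le1/2$,

$$
g_x(p)=\tfrac12\{\eta(x+p/2)+\eta(x-p/2)\}\ge\eta(x)+p^4/16.
$$

With probability tending to one, $k/(4n)\le T_{(\lceil k/2\rceil)}\le T_{(k)}\le1/2$. On this event, $M_n(x)\ge2b_n$ for all $x\in\mathcal R$, where $b_n=2^{-14}(k/n)^4$. Moreover, $\mathbb EN_n(x)^2\le1/k=o(b_n^2)$.

For $x\in[-b_n,0)$ we have $-b_n/2\le\Delta(x)\le x/4<0$. Hence (4) and Chebyshev's inequality show that $q_n(x)\to1$ uniformly on this interval. By (3), $\mathcal E_n\ge\{1+o(1)\}b_n^2/4$. This lower bound has order $n^{-4/5}$, whereas $s_n^2\sim n^{-9/10}$. $\square$
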